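\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\mathrm{d}}

\title{The cost of unknown margins for matrices of\\ correlation-based measures of concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to estimate the $d\times d$ matrix of pairwise transformed rank correlations, in relative spectral norm and uniformly over all copulas. With known margins the answer depends only on the tails of the concordance-inducing distribution $G$. With unknown margins it also depends on the rate at which the empirical distribution of $G$ converges in quadratic Wasserstein distance. Our lower bounds apply to all estimators, and rank-based estimators match them, up to a logarithm for arbitrary $G$ and up to constants if the tails of $G$ are regular. Blomqvist's beta is optimal with known margins, but with unknown margins it needs of order $d^2$ observations. Spearman's rho and Kendall's tau need $d\log d$, and van der Waerden's coefficient needs $d\log^2 d$. We also find exact asymptotic minimax constants. They show that no transformed rank correlation is optimal with unknown margins, and that clipped ranks approach the best possible risk.
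\end{abstract}

\section{Introduction}

Two continuous random variables are concordant if they tend to be large together and small together. A measure of concordance expresses this tendency as a number in $[-1,1]$ that depends only on their copula \cite{Sc}. For a nondegenerate symmetric distribution $G$ with finite variance, called concordance-inducing, the $G$-transformed rank correlation of \cite{HK} is the Pearson correlation
\[
\kappa_G(C)=\rho\bigl(G^{-1}(U),G^{-1}(V)\bigr),\qquad (U,V)\sim C .
\]
The uniform, Bernoulli and normal distributions give Spearman's rho, Blomqvist's beta and van der Waerden's coefficient. One attraction of this class is that, for $d$ variables, the pairwise coefficients always form a correlation matrix.

Koike and Hofert \cite{KH} proposed to choose $G$ by how accurately $\kappa_G$ can be estimated over a set of copulas. For two variables with known margins, they found that a small fourth moment of $G$ is preferable and that Blomqvist's beta is optimal. They asked what becomes of this comparison when the margins are unknown, and how Kendall's tau fares with estimators other than the one they used.

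Earlier work suggests that little should change. For two variables, ranks can even reduce the asymptotic variance \cite{GS}. In high-dimensional Gaussian copula models, Spearman's and Kendall's matrices achieve the rates available with known margins \cite{LHYLW,XZ,MZ}, and there are recent results of the same kind for normal scores \cite{KA,NS}. For Kendall's matrix, \cite{WZ} and \cite{HL} prove an upper bound of order $(d\log d/n)^{1/2}$ in spectral norm, which \cite{HL} states for all continuous distributions. We know of no result that determines the minimax risk over all copulas or compares different $G$ in this setting.

The aim of this paper is to carry out that comparison for the matrix of all pairwise coefficients. We show that unknown margins can cost a power of the dimension, whichever estimator is used, and we identify the property of $G$ that is responsible. Theorem~\ref{thm:main} says that $n$ observations can handle a dimension of order
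\[
\frac1{t_n}\quad\text{with known margins},\qquad \frac1{t_n+w_n}\quad\text{with unknown margins}.
\]
Here $t_n$ is an explicit tail functional of $G$, and $2w_n$ is the expected squared Wasserstein distance between two independent empirical distributions of $G$. Table~\ref{tab} lists some consequences. Among distributions with regular tails and finite fourth moment, Blomqvist's beta moves from first place to a tie for last.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Measure & $G$ & Known margins & Unknown margins\\
\midrule
Blomqvist's beta & Bernoulli & $n/\log n$ & $\sqrt n$\\
 & density $\propto|x|^a$ on an interval, $a>1$ & $n/\log n$ & $n^{(a+3)/(2a+2)}$\\
 & Beta$(1/2,1/2)$ & $n/\log n$ & $n/\log n$\\
Spearman's rho & uniform & $n/\log n$ & $n/\log n$\\
van der Waerden & normal & $n/\log^2 n$ & $n/\log^2 n$\\
 & Student $t_\nu$, $\nu>2$ & $n^{1-2/\nu}$ & $n^{1-2/\nu}$\\
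Kendall's tau & & $n/\log n$ & $n/\log n$\\
\bottomrule
\end{tabular}
\caption{A uniformly consistent estimator exists if and only if $d$ is of smaller order than the entry.}
\label{tab}
\end{table}

The reason for the reversal can be described informally. In each coordinate, about $\sqrt n$ observations are too close to the median to be placed on the correct side of it. For one pair of variables this is an error of the usual order $n^{-1/2}$. But if all coordinates share a common magnitude, the doubtful observations are the same in every coordinate. Their errors then add up to a rank-one matrix of norm about $d/\sqrt n$. Our main lower bound turns this picture into a construction that works for every $G$ and at every quantile.

Section~\ref{sec:def} fixes notation. Section~\ref{sec:est} contains the main theorem and the minimax rate for bounded $G$. Section~\ref{sec:opt} gives exact constants and their consequences for the choice of $G$, and Section~\ref{sec:tau} treats Kendall's tau. Limitations are discussed in Section~\ref{sec:conc}. All proofs are in Section~\ref{sec:proofs}.

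\section{Matrices of transformed rank correlations}\label{sec:def}

Throughout, $n,d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and a subscript $G$ allows the constants to depend on $G$.

Since $\kappa_G$ does not depend on the location and scale of $G$, we work with the set $\mathcal G_2$ of symmetric distributions with mean zero and variance one. Let $\xi\sim G$, and let $b=b(G)\in[1,\infty]$ be the essential supremum of $|\xi|$.

\begin{definition}[$G$-transformed rank correlation matrix]
For $G\in\mathcal G_2$ and a $d$-dimensional copula $C$, let
\[
K_G(C)=\E[XX^\top],\qquad X=\bigl(G^{-1}(U_1),\dots,G^{-1}(U_d)\bigr)^\top,\quad (U_1,\dots,U_d)\sim C .
\]
\end{definition}

The diagonal entries are one, so $\|K_G(C)\|\ge1$. It is convenient to index quantiles by two-sided tail probabilities. Define a nonincreasing function $Q$ on $(0,2)$ by
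\[
Q(x)=G^{-1}(1-x/2),\quad Q(2-x)=-Q(x)\quad(0<x<1),\qquad Q(1)=0 .
\]
By symmetry, $G^{-1}(u)=Q(2-2u)$ for almost every $u$. Put $H(p)=\int_0^pQ(x)^2\,\rd x$ for $0<p\le1$. Then $H$ is concave, $H(1)=1$, and $H(p)/p\uparrow b^2$ as $p\downarrow0$.

\begin{definition}[Regular tails]
For $\delta\in(0,1]$, we call $G$ $\delta$-regular if $Q$ is convex on $(0,\delta)$ or concave on $(0,\delta)$. We call $G$ regular if it is $\delta$-regular for some $\delta$.
\end{definition}

\begin{example}[Regular distributions]
Every $G$ with finite support is regular. So is every $G$ with a monotone density near the upper end of its support, whatever its shape away from the ends. All distributions in Table~\ref{tab} are $1$-regular.
\end{example}

\section{Estimation of $K_G$ and the cost of unknown margins}\label{sec:est}

\subsection{Minimax risks and estimators}

Let $Y_1,\dots,Y_n$ be i.i.d.\ random vectors with copula $C$ and continuous margins $F_1,\dots,F_d$. Write $U_{ij}=F_j(Y_{ij})$ and $X_{ij}=G^{-1}(U_{ij})$.

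\begin{definition}[Minimax risks]
The minimax risk with unknown margins is
\[
R_G(n,d)=\inf_{K^*}\ \sup_{C,F_1,\dots,F_d}\ \frac{\E\|K^*(Y_1,\dots,Y_n)-K_G(C)\|}{\|K_G(C)\|},
\]
where the infimum is over all estimators. The minimax risk with known margins, $R_G^\circ(n,d)$, is defined in the same way with all $F_j$ standard uniform.
\end{definition}

Clearly $R^\circ_G\le R_G\le1$, the last bound coming from $K^*=0$. Let $r_{ij}$ be the rank of $Y_{ij}$ among $Y_{1j},\dots,Y_{nj}$. Let $\xi_{(1)}\le\dots\le\xi_{(n)}$ be the order statistics of a sample from $G$, and let $a_n(i)=\E\xi_{(i)}$.

\begin{definition}[Canonical and rank-based estimators]
With $\hat X_{ij}=a_n(r_{ij})$, let
\[
\tilde K=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad \hat K=\frac1n\sum_{i=1}^n\hat X_i\hat X_i^\top .
\]
\end{definition}

The entries of $\tilde K$ are the canonical estimators of \cite{KH}, which require the margins. The matrix $\hat K$ uses only ranks. For uniform $G$ it is $(n-1)/(n+1)$ times the usual sample Spearman matrix.

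\subsection{The largest admissible dimension}

Define
\begin{equation}\label{eq:tw}
t_n=\max_{1\le k\le n}\frac{\log(ek)}{k}\,H\Bigl(\frac kn\Bigr),\qquad
w_n=\frac1n\sum_{i=1}^n\Var(\xi_{(i)}).
\end{equation}
If $G_n$ and $G_n'$ are the empirical distributions of two independent samples from $G$, then $2w_n=\E W_2^2(G_n,G_n')$, where $W_2$ is the quadratic Wasserstein distance. This quantity is studied in depth in \cite{BL}.

\begin{theorem}[Minimax risks for arbitrary $G$]\label{thm:main}
For every $G\in\mathcal G_2$,
\begin{align}
1\wedge dt_n\ &\lesssim\ R_G^\circ(n,d)\ \lesssim\ \sqrt{dt_n},\label{eq:known}\\
1\wedge d\,(t_n+w_n/L)\ &\lesssim\ R_G(n,d)\ \lesssim\ \sqrt{d\,(t_n+w_n)},\label{eq:unknown}
\end{align}
where $L=\log(en)$. If $G$ is $\delta$-regular, one may instead take $L=\log(e/\delta)$. Whenever the right-hand sides are at most one, the upper bounds are achieved by $\tilde K$ and $\hat K$, respectively.
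\end{theorem}

\begin{corollary}[Conditions for uniform consistency]\label{cor:cons}
Let $G\in\mathcal G_2$ be regular, and let $d=d_n$ and $n\to\infty$.
\begin{enumerate}
\item $R_G^\circ\to0$ if and only if $dt_n\to0$, and $R_G\to0$ if and only if $d(t_n+w_n)\to0$.
\item If $G^{-1}$ is locally Lipschitz on $(0,1)$, these two conditions are equivalent.
\item If $\E\xi^4<\infty$, then $d=o(\sqrt n)$ is sufficient for $R_G\to0$. If $G^{-1}$ has a jump, it is necessary.
\item The conditions for the distributions in Table~\ref{tab} are as stated there.
\end{enumerate}
\end{corollary}

Thus the tails of $G$ determine the difficulty with known margins. The extra cost of unknown margins comes from gaps in the support of $G$ and from places where its density is small.

\subsection{Minimax rate for bounded $G$}

For bounded regular $G$ we can determine the order of the risk for all $n$ and $d$. Let $V_{(1)}\le\dots\le V_{(n)}$ be standard uniform order statistics. For $f\in L^2(0,1)$, put
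\[
w_n(f)=\frac1n\sum_{i=1}^n\Var f(V_{(i)}),
\]
so that $w_n=w_n(G^{-1})$. With $\osc(g)=\sup g-\inf g$, define
\[
\gamma_G(n,d)=\inf\Bigl\{\sqrt{d\,w_n(f)}+\frac{d}{\sqrt n}\osc(g):\ G^{-1}=f+g\text{ a.e.},\ f,g\text{ nondecreasing}\Bigr\}.
\]

\begin{theorem}[Minimax rate for bounded $G$]\label{thm:rate}
If $G\in\mathcal G_2$ is bounded and regular, then
\[
R_G^\circ(n,d)\asymp_G1\wedge\sqrt{\frac{d\log d}{n}},\qquad
R_G(n,d)\asymp_G1\wedge\Bigl\{\sqrt{\frac{d\log d}{n}}+\gamma_G(n,d)\Bigr\}.
\]
\end{theorem}

\begin{corollary}[Blomqvist's beta and other distributions with gaps]\label{cor:gap}
If $G\in\mathcal G_2$ is bounded and $G^{-1}$ has a jump, then $R_G(n,d)\asymp_G1\wedge(d/\sqrt n)$.
\end{corollary}

\begin{remark}[Least favourable copulas]
All lower bounds above use finitely many distributions with $\|K_G\|\le3$. They therefore also hold for the absolute error on this class. Adding independent $\mathrm N(0,\varepsilon^2I)$ noise to the observations cannot help an estimator, and the matrices $K_G$ converge as $\varepsilon\to0$ by the continuity of measures of concordance. Hence the lower bounds persist for copulas with smooth positive densities on $(0,1)^d$.
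\end{remark}

\section{Optimal concordance-inducing distributions}\label{sec:opt}

Many distributions share the best rate, so we compare them through the exact constant. In this section and the next, limits are taken as
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \epsilon_{n,d}:=\sqrt{2d\log d/n}\to0 .
\end{equation}

\begin{theorem}[Exact asymptotic minimax risk]\label{thm:exact}
Let $G\in\mathcal G_2$.
\begin{enumerate}
\item $R^\circ_G(n,d)/\epsilon_{n,d}\to b(G)\in[1,\infty]$.
\item If $G^{-1}$ is Lipschitz on $(0,1)$, then $R_G(n,d)/\epsilon_{n,d}\to b(G)$, and $\hat K$ is asymptotically minimax.
\item If $G$ is unbounded or $G^{-1}$ has a jump, then $R_G(n,d)/\epsilon_{n,d}\to\infty$.
\end{enumerate}
\end{theorem}

The number $b^2$ now plays the role that the fourth moment has in \cite{KH}. It equals $3$ for Spearman's rho and $2$ for Beta$(1/2,1/2)$, so the preference for the latter found in \cite{KH} survives.

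For $0<c\le1$, let $G_c\in\mathcal G_2$ have the quantile function
\[
G_c^{-1}(u)=b_c\max\Bigl\{-1,\min\Bigl(1,\frac{2u-1}{c}\Bigr)\Bigr\},\qquad b_c^2=\frac3{3-2c}.
\]
Clipped scores of this kind are familiar from robust statistics; see, for example, \cite{RR}. They run from Spearman's rho at $c=1$ to Blomqvist's beta as $c\downarrow0$.

\begin{corollary}[Choice of $G$]\label{cor:choice}
\leavevmode
\begin{enumerate}
\item With known margins, the smallest limit of $R_G^\circ/\epsilon_{n,d}$ is $1$, and only Blomqvist's beta attains it.
\item With unknown margins, $\liminf R_G/\epsilon_{n,d}>1$ for every $G\in\mathcal G_2$. On the other hand $R_{G_c}/\epsilon_{n,d}\to b_c$, and $b_c\downarrow1$ as $c\downarrow0$. Hence no $G$ is optimal.
\item If $c=c_d\to0$ and $c_d\log d\to\infty$, then $R_{G_c}/\epsilon_{n,d}\to1$.
\end{enumerate}
\end{corollary}

\section{Comparison with Kendall's tau}\label{sec:tau}

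Kendall's matrix is $K_\tau(C)=\E[\sgn(Y_1-Y_2)\sgn(Y_1-Y_2)^\top]$, where signs are taken coordinatewise. Define $R_\tau$ and $R_\tau^\circ$ as before, with $K_\tau$ in place of $K_G$.

\begin{proposition}[Minimax risk of Kendall's matrix]\label{prop:tau}
For all $n$ and $d$ we have $R_\tau^\circ\asymp R_\tau\asymp1\wedge\sqrt{d\log d/n}$. Under \eqref{eq:regime},
\[
R_\tau^\circ(n,d)/\epsilon_{n,d}\to\sqrt2,\qquad R_\tau(n,d)/\epsilon_{n,d}\to\sqrt2 .
\]
Both the usual U-statistic and the estimator based on $\lfloor n/2\rfloor$ disjoint pairs are asymptotically minimax.
\end{proposition}

The upper bound follows the argument of \cite{WZ,HL}. The new part is the lower bound, which shows that their logarithm cannot be removed over the class of all copulas.

\begin{remark}[The factor two]
In \cite{KH}, Kendall's tau loses a factor two in variance against Blomqvist's beta because the estimator used there spends two observations on each term. Proposition~\ref{prop:tau} shows that for large matrices no estimator recovers this factor, even with known margins. With unknown margins, Kendall's tau is better than all three classical transformed rank correlations. It ties with Beta$(1/2,1/2)$ and is worse than $G_c$ for $c<3/4$.
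\end{remark}

\section{Concluding remarks and discussion}\label{sec:conc}

With known margins, a concordance-inducing distribution should have light tails. With unknown margins it should also have an empirical distribution that converges quickly in $W_2$. The Bernoulli distribution is the best by the first standard and fails the second badly, while clipped ranks meet both. The following limitations remain.
\begin{itemize}
\item For irregular tails, the two sides of \eqref{eq:unknown} determine the admissible dimension only up to a factor $\log(en)$.
\item For unbounded regular $G$ we determine the admissible dimension, but not the order of the risk for all $n$ and $d$.
\item The comparison concerns the worst case over all copulas. Smaller classes, such as elliptical copulas, may rank the measures differently. We also do not find the best constant for $d=2$.
\item As in \cite{KH}, different $G$ define different parameters. Ease of estimation is only one reason to prefer one of them.
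\end{itemize}

\section{Proofs}\label{sec:proofs}

We use three known inequalities.
\begin{itemize}
\item The dimension-free form, due to van Handel \cite[Section~7]{vH}, of Rudelson's inequality \cite{Ru} implies the following. For $x_1,\dots,x_n\in\mathbb R^d$ and independent standard normal $Z_k$,
\begin{equation}\label{eq:vh}
\E\Bigl\|\sum_kZ_kx_kx_k^\top\Bigr\|\lesssim\Bigl\|\sum_kx_kx_k^\top\Bigr\|^{1/2}\max_k|x_k|\sqrt{\log(k+1)} .
\end{equation}
\item The matrix Bernstein inequality \cite[Theorem~6.1.1]{Tr} states that independent centred symmetric $d\times d$ matrices with $\|A_i\|\le a$ satisfy
\begin{equation}\label{eq:bern}
\E\Bigl\|\sum_iA_i\Bigr\|\le\Bigl(2\Bigl\|\sum_i\E A_i^2\Bigr\|\log(2d)\Bigr)^{1/2}+\frac a3\log(2d).
\end{equation}
\item The weighted Poincar\'e inequality for the beta distribution (see \cite{BL}) gives, for Lipschitz $f$, the bound $\Var f(V_{(i)})\le\E[V_{(i)}(1-V_{(i)})f'(V_{(i)})^2]/(n+1)$. The densities of the $V_{(i)}$ average to one, so
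\begin{equation}\label{eq:poinc}
w_n(f)\le\frac1{n+1}\int_0^1u(1-u)f'(u)^2\,\rd u .
\end{equation}
\end{itemize}
We abbreviate $K=K_G(C)$.

\subsection{Upper bounds}

\begin{lemma}[Known margins]\label{lem:up}
For every copula, $\E\|\tilde K-K\|\lesssim\sqrt{\|K\|\,dt_n}+dt_n$. If $b<\infty$, then also
\begin{equation}\label{eq:upb}
\frac{\E\|\tilde K-K\|}{\|K\|}\le b\sqrt{\frac{2d\log(2d)}n}+\frac{b^2d\log(2d)}{3n}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega=nt_n$. By \eqref{eq:tw}, $nH(1/n)\le\omega$ and $Q(k/n)^2\le(n/k)H(k/n)\le\omega/\log(ek)$. Let $E_1,\dots,E_n$ be independent standard exponential variables, independent of the data. For each $j$,
\begin{align*}
\E\max_iE_iX_{ij}^2&\le2\omega+n\,\E(E_1\xi^2-2\omega)^+
=2\omega+n\int_0^1Q^2e^{-2\omega/Q^2}\\
&\le3\omega+\omega\sum_{k\ge1}(ek)^{-2}\le4\omega ,
\end{align*}
where the integral was split at the points $k/n$. Order the vectors so that $|X_{[1]}|\ge\dots\ge|X_{[n]}|$. The maximum of $k$ of the $E_i$ has mean at least $\log(k+1)$. Hence
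\[
\E\max_k|X_{[k]}|^2\log(k+1)\le\E\max_iE_i|X_i|^2\le4d\omega .
\]
Let $\mathcal E=\E\|\tilde K-K\|$, which is at most $2d$. Gaussian symmetrization, \eqref{eq:vh} applied conditionally on the data, and the Cauchy--Schwarz inequality give
\[
\mathcal E\lesssim n^{-1}\sqrt{n\,\E\|\tilde K\|}\,\sqrt{d\omega}\le\sqrt{dt_n(\|K\|+\mathcal E)} .
\]
This yields the first claim. For \eqref{eq:upb}, apply \eqref{eq:bern} to $A_i=(X_iX_i^\top-K)/n$. These satisfy $\|A_i\|\le b^2d/n$ and $\E A_i^2\preceq b^2dK/n^2$, and $\|K\|\ge1$.
\end{proof}

\begin{lemma}[Effect of ranking]\label{lem:rank}
Let $G^{-1}=f+g$ a.e.\ with $f,g$ nondecreasing, where $g=0$ if $b=\infty$. For every copula,
\[
\E\|\hat K-\tilde K\|\le4\sqrt{d\,w_n(f)\,\E\|\tilde K\|}+d\,w_n(f)+\frac{3bd}{\sqrt n}\osc(g),
\]
the last term being absent if $g=0$.
\end{lemma}

\begin{proof}
Let $\mathbf X$ and $\hat{\mathbf X}$ be the $n\times d$ matrices with entries $X_{ij}$ and $\hat X_{ij}$. Then $\hat{\mathbf X}-\mathbf X=A^f+A^g$, where $A^f_{ij}=\E f(V_{(k)})-f(U_{ij})$ on the event $r_{ij}=k$, and likewise for $g$. Put
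\[
\alpha_1^2=\frac1n\sum_{i,j}(A^f_{ij})^2,\qquad \alpha_2^2=\sum_j\Bigl(\frac1n\sum_i|A^g_{ij}|\Bigr)^2 .
\]
Then $\E\alpha_1^2=d\,w_n(f)$. Two independent uniform samples with empirical distribution functions $\mathbb F$ and $\mathbb F'$ satisfy
\[
\frac1n\sum_i|g(V_{(i)})-g(V'_{(i)})|=\int|\mathbb F-\mathbb F'|\,\rd g\quad\text{a.s.},\qquad \E|\mathbb F(u)-\mathbb F'(u)|^2\le\frac1{2n}.
\]
The inequalities of Jensen and Minkowski therefore give $\E\alpha_2^2\le d\osc(g)^2/(2n)$.

For a unit vector $v$ we have $v^\top(\hat K-\tilde K)v=n^{-1}\langle(A^f+A^g)v,(\hat{\mathbf X}+\mathbf X)v\rangle$. The entries of $(\hat{\mathbf X}+\mathbf X)v$ are at most $2b\sqrt d$ in absolute value. So $D=\|\hat K-\tilde K\|$ satisfies
\[
D\le\alpha_1\bigl(\|\hat K\|^{1/2}+\|\tilde K\|^{1/2}\bigr)+2b\sqrt d\,\alpha_2
\le2\alpha_1\|\tilde K\|^{1/2}+\frac{\alpha_1^2+D}2+2b\sqrt d\,\alpha_2 .
\]
Rearrange and take expectations.
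\end{proof}

\subsection{A decomposition of $w_n$}

Let $\mathcal P=\{2^{-l}:l\ge1,\ 2^{-l}\ge1/n\}$. For $p\in\mathcal P$ put $h_p=\frac14\sqrt{p/n}$, so that $h_p\le p/4$. Divide $[p,2p]$ into equal intervals, called cells, whose length lies in $[h_p/2,h_p]$. For an interval $I=[x_1,x_2]$ write $\Delta_I=Q(x_1)-Q(x_2)$, and let
\[
s_p=\sum_{\text{cells }I\subset[p,2p]}|I|\,\Delta_I^2 .
\]

To a function $\phi$ on $(0,1]$ with $\phi(1)=0$ we associate $f_\phi$, equal to $\phi(2-2u)$ for $u\ge1/2$ and to $-\phi(2u)$ for $u\le1/2$. Write $w_n[\phi]=w_n(f_\phi)$, so that $w_n[Q]=w_n$. For a finite family $\mathcal A$ of nonoverlapping closed intervals in $(0,1]$, let
\[
Q_{\mathcal A}(x)=\sum_{[x_1,x_2]\in\mathcal A}\bigl\{Q((x\vee x_1)\wedge x_2)-Q(x_2)\bigr\}.
\]
This function keeps the increments of $Q$ on $\mathcal A$ and discards the others.

\begin{lemma}[Decomposition into scales]\label{lem:w}
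We have
\begin{equation}\label{eq:interp}
w_n[Q_{\mathcal A}]\le\sum_{I\in\mathcal A}\Bigl(2|I|+\frac{4\sup I}{n|I|}\Bigr)\Delta_I^2 .
\end{equation}
For $p'\in\mathcal P\cup\{1\}$,
\begin{equation}\label{eq:scales}
w_n[(Q-Q(p'))^+]\lesssim H(1/n)+\sum_{p\in\mathcal P,\ p<p'}s_p ,
\end{equation}
where the left-hand side equals $w_n$ for $p'=1$. If $G$ is $\delta$-regular, then
\begin{equation}\label{eq:reg}
\sum_{p\in\mathcal P,\ p\le\delta/4}s_p\le5H(1/n).
\end{equation}
\end{lemma}

\begin{proof}
The map $\phi\mapsto w_n[\phi]^{1/2}$ is a seminorm, and $w_n[\phi]\le\int_0^1\phi^2$. For Lipschitz $\phi$, \eqref{eq:poinc} gives $w_n[\phi]\le(2/n)\int_0^1x\phi'(x)^2\,\rd x$. Let $\phi$ be obtained from $Q_{\mathcal A}$ by linear interpolation on each $I\in\mathcal A$. Then $|\phi'|=\Delta_I/|I|$ and $|Q_{\mathcal A}-\phi|\le\Delta_I$ on $I$, and both vanish outside these intervals. Now \eqref{eq:interp} follows from $w_n[Q_{\mathcal A}]\le2w_n[Q_{\mathcal A}-\phi]+2w_n[\phi]$.

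Let $p_0=\min\mathcal P\in[1/n,2/n)$, and let $\mathcal A$ consist of all cells in $[p_0,p']$. Then $(Q-Q(p'))^+=(Q-Q(p_0))^++Q_{\mathcal A}$, and $w_n[(Q-Q(p_0))^+]\le H(p_0)\le2H(1/n)$. Every cell has $\sup I\le128\,n|I|^2$, so \eqref{eq:scales} follows from \eqref{eq:interp}.

Let $p\le\delta/4$. Compare slopes with the chord over $[p/2,p]$ if $Q$ is convex, and over $[2p,3p]$ if it is concave. In both cases $Q$ is Lipschitz on $[p,2p]$ with constant $(2/p)\{Q(p/2)-Q(4p)\}$. Thus $s_p\le\{Q(p/2)-Q(4p)\}^2/(4n)$. The differences $Q(p/2)-Q(4p)$ sum to at most $3Q(p_0/2)$, and $Q(p_0/2)^2\le2nH(1/n)$. This proves \eqref{eq:reg}.
\end{proof}

\subsection{Lower bounds}

The next lemma is the source of the cost of unknown margins. It uses a product prior, as in Assouad's method \cite{Ts}.

\begin{lemma}[Unknown margins]\label{lem:low}
Let $p\in\mathcal P$ and $h=h_p$. There is a function $\mu\in L^2(0,1)$ with
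\begin{equation}\label{eq:mu}
\mu(x)=-\tfrac12\{Q(x-h)-Q(x+h)\}\quad\text{for a.e.\ }x\in(p,1)
\end{equation}
such that the following statements hold, where $\kappa_p=\int_0^1\mu^2$.
\begin{enumerate}
\item $R_G(n,d)\ge(1\wedge d\kappa_p)/16$. In particular, $R_G(n,d)\gtrsim1\wedge ds_p$.
\item Suppose that $b<\infty$ and $d\kappa_p\le1$. If $\psi:(0,1)\to[0,1]$ satisfies $d\int\psi^2\le1$, then $R_G(n,d)\gtrsim b^{-1}d\,|\int\psi\mu|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=h/p=1/(4\sqrt{np})\le1/4$. Let $T$ be standard uniform, and let $S$ be a sign with $\E[S\mid T]=\eta\one\{T\le p\}$. The variable $Z=S(1-T)$ has a continuous distribution function $F$, and
\[
1-F(1-x)=\frac{x+h}2,\qquad F(x-1)=\frac{x-h}2,\qquad p<x<1 .
\]
For a.e.\ $x>p$, the score $G^{-1}(F(Z))$ given $T=x$ therefore equals $Q(x+h)$ or $-Q(x-h)$, with equal probabilities. So $\mu(x)=\E[G^{-1}(F(Z))\mid T=x]$ satisfies \eqref{eq:mu}, and $\int_0^1\mu=0$. Since $Q$ is nonincreasing,
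\begin{equation}\label{eq:cell}
-\mu\ge\Delta_I/2\quad\text{a.e.\ on every interval }I\subset[p,1]\text{ with }|I|\le h .
\end{equation}
In particular $\kappa_p\ge s_p/4$. We may assume $\kappa_p>0$.

1) Let $q=1\wedge(d\kappa_p)^{-1}$. Draw standard uniform variables $T_1,\dots,T_d$ that are all equal with probability $q$ and independent otherwise. Given these, draw independent signs $S_j$ with means $\eta\one\{T_j\le p\}$. For $\theta\in\{-1,1\}^d$, one observation is the vector with coordinates $\theta_jS_j(1-T_j)$. By symmetry of $G$, reflecting a coordinate changes the sign of its score. The matrix to be estimated is thus
\[
K_\theta=(1-q\kappa_p)I+q\kappa_p\,\theta\theta^\top,\qquad \|K_\theta\|\le2 .
\]

Give $\theta$ the uniform prior. The variables $T_{ij}=1-|Y_{ij}|$ have a law that does not depend on $\theta$, and the likelihood is proportional to
\[
\prod_j\prod_i\bigl(1+\theta_j\eta\sgn(Y_{ij})\one\{T_{ij}\le p\}\bigr).
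\]
Hence the $\theta_j$ are independent given the data, and the posterior mean $m_j$ of $\theta_j$ depends only on the $j$th column of the data. The quantity $\E|m_j|$ is the total variation distance between the two possible laws of that column. Their Kullback--Leibler divergence is
\[
np\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{2np\eta^2}{1-\eta}\le\frac16 .
\]
Pinsker's inequality gives $\E m_j^2\le\E|m_j|\le1/2$.

Let $\theta'$ be a second draw from the posterior, independent of $\theta$ given the data. By the triangle inequality, every estimator satisfies
\begin{equation}\label{eq:two}
\E\|K^*-K_\theta\|\ge\tfrac12\E\|K_\theta-K_{\theta'}\| .
\end{equation}
Testing with the unit vector $\theta/\sqrt d$ gives $\|\theta\theta^\top-\theta'\theta'^\top\|\ge d-\langle\theta,\theta'\rangle^2/d$. Moreover
\[
\E\langle\theta,\theta'\rangle^2=d+\sum_{j\ne k}\E[m_j^2m_k^2]\le d+\frac{d(d-1)}2 .
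\]
The right-hand side of \eqref{eq:two} is therefore at least $q\kappa_p(d-1)/4\ge(1\wedge d\kappa_p)/8$. Since $\|K_\theta\|\le2$, the claim follows.

2) Let $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Generate the first $d_1$ coordinates as in 1), with $q=1$, a common $T$, and $\theta\in\{-1,1\}^{d_1}$. Each remaining coordinate is an independent standard uniform variable multiplied by a sign with conditional mean $\psi(T)-\int\psi$. All coordinates are independent given $T$.

The last $d_2$ coordinates are uniform on $(-1,1)$, and their scores have conditional mean $\E|\xi|\,\{\psi(T)-\int\psi\}$. Here $1/b\le\E|\xi|\le1$. By conditional independence,
\[
\|K_\theta\|\le1+\E\bigl|\E[X\mid T]\bigr|^2\le1+d\kappa_p+d\int\psi^2\le3 .
\]
The $d_1\times d_2$ off-diagonal block of $K_\theta$ is $\E|\xi|\,(\int\psi\mu)\,\theta\one^\top$. Hence
\[
\|K_\theta-K_{\theta'}\|\ge b^{-1}\Bigl|\int\psi\mu\Bigr|\sqrt{d_2}\,|\theta-\theta'| .
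\]
The added coordinates do not change the posterior. Therefore $\E|\theta-\theta'|\ge\E|\theta-\theta'|^2/(2\sqrt{d_1})\ge\sqrt{d_1}/2$, and \eqref{eq:two} completes the proof.
\end{proof}

For known margins we adapt the standard coupon collector example for sample covariance matrices; see, for example, \cite{Ve}. The adaptation keeps all margins uniform and applies to all estimators.

\begin{lemma}[Known margins]\label{lem:had}
Let $N\ge1$ be a power of two, and let $m\ge2$ be even with $mN\le d$. Let $p,y\in(0,1]$, $\pi\in(0,1)$ and $M>0$, and suppose that $\lambda:=m\pi H(p)\le1$. With $z=y\sqrt{M\pi/N}$,
\[
R_G^\circ(n,d)\ge\frac{m-1}m\,e^{-2y}(1-\pi)\,\lambda y\;\Pr\{\Bin(n,p)\le M\}\,
\Bigl[1-\exp\Bigl(-\frac N2e^{-z-e^yz^2/2}\Bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Group the first $mN$ coordinates into $N$ blocks of size $m$. A Hadamard matrix of order $N$ gives orthogonal vectors $v_1,\dots,v_N\in\{-1,1\}^{mN}$ that are constant on blocks. Put $\pi_x=\pi e^x/(1-\pi+\pi e^x)$.

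For $\theta\in\{-1,1\}^N$, generate an observation as follows. Draw $T$ standard uniform and $\Lambda$ uniform on $\{1,\dots,N\}$, independently. Then draw a Bernoulli variable $B$ with success probability $\pi_{\theta_\Lambda y}\one\{T\le p\}$. If $B=1$, the first $mN$ entries of a sign vector $S$ are $\pm v_\Lambda$, with a fair sign. If $B=0$, each block is filled independently and uniformly with signs that sum to zero. Any remaining entries of $S$ are independent fair signs. The observation has coordinates $\{1+S_j(1-T)\}/2$.

Its margins are uniform, and its score vector is $Q(T)S$. Thus
\begin{equation}\label{eq:KS}
K_\theta=\E[Q(T)^2SS^\top].
\end{equation}
A block that sums to zero has covariance matrix $\frac m{m-1}(I-\one\one^\top/m)$. It follows that $v_l$, padded with zeros, is an eigenvector of $K_\theta$ with eigenvalue $mH(p)\pi_{\theta_ly}\le e^y$. All other eigenvalues are at most $m/(m-1)$. So $\|K_\theta\|\le e^y\vee\frac m{m-1}$. Also
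\[
\pi_y-\pi_{-y}=\int_{-y}^y\pi_x(1-\pi_x)\,\rd x\ge2ye^{-y}\pi(1-\pi).
\]
An estimate at distance less than $e^{-y}(1-\pi)\lambda y$ from $K_\theta$ therefore determines $\theta$. It remains to bound the probability of failing to recover $\theta$.

Give $\theta$ the uniform prior, and reveal $(T,\Lambda,B)$ for every observation. Given these, the data carry no further information about $\theta$. Condition on all $(T_i,\Lambda_i)$, and let $n_l$ count the observations with $T_i\le p$ and $\Lambda_i=l$. We then face $N$ independent tests of $\Bin(n_l,\pi_y)$ against $\Bin(n_l,\pi_{-y})$.

Let $\mathrm{err}(k)$ be the Bayes error of such a test with $k$ trials, and let $W\sim\Bin(k,\pi)$. Using $\log(1-\pi+\pi e^x)\le\pi(e^x-1)$ and then Jensen's inequality,
\begin{align*}
2\,\mathrm{err}(k)&=\E\min_{x=\pm y}\frac{e^{xW}}{(1-\pi+\pi e^x)^k}
\ge\E\exp\bigl\{-y|W-k\pi|-k\pi(e^y-1-y)\bigr\}\\
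&\ge\exp\bigl\{-y\sqrt{k\pi}-k\pi e^yy^2/2\bigr\}.
\end{align*}
The last expression is convex and decreasing in $k\ge0$. On the event $\sum_ln_l\le M$ we obtain $\sum_l\mathrm{err}(n_l)\ge(N/2)e^{-z-e^yz^2/2}$. The conditional probability of recovering $\theta$ is at most $\prod_l\{1-\mathrm{err}(n_l)\}\le\exp\{-\sum_l\mathrm{err}(n_l)\}$. Since $\sum_ln_l\sim\Bin(n,p)$, the lemma follows.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemmas~\ref{lem:up} and~\ref{lem:rank} with $g=0$, together with $\|K\|\ge1$ and $R_G\le1$.

For the lower bound in \eqref{eq:known}, fix $k\in\{1,\dots,n\}$ and put $p=k/n$ and $D=dH(p)\le d$. Let $N$ be the largest power of two not exceeding $1\vee(D/2)$. Apply Lemma~\ref{lem:had} with
\[
m=2\Bigl\lfloor\frac d{2N}\Bigr\rfloor,\qquad \pi=\frac14,\qquad M=2k,\qquad y=1\wedge\frac12\sqrt{\frac{N\log(eN)}k}.
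\]
Since $d/(2N)\le m\le d/N$, we have $(D\wedge2)/8\le\lambda\le1$. Markov's inequality gives $\Pr\{\Bin(n,p)\le M\}\ge1/2$. Finally $z^2\le\log(eN)/8$, so $z+e^yz^2/2\le\log(eN)$. With $D_+=D\vee1\asymp N$, we obtain
\begin{equation}\label{eq:lowk}
R_G^\circ\gtrsim(1\wedge D)\Bigl(1\wedge\sqrt{D_+\log(eD_+)/k}\Bigr).
\end{equation}
We claim that this is at least a constant times $1\wedge\{D\log(ek)/k\}$. For $D\le1$ this follows from $\log(ek)\lesssim\sqrt k$. For $D>1$ put $x=D\log(eD)/k$. The claim is clear if $x\ge1$, and otherwise
\[
\frac{D\log(ek)}k=x+\frac Dk\log\frac kD\le x+\sqrt{\frac Dk}\le2\sqrt x .
\]
Maximizing over $k$ proves \eqref{eq:known}. For later use, note that \eqref{eq:lowk} with $k=n$ gives
\begin{equation}\label{eq:dlogd}
R_G^\circ\gtrsim1\wedge\sqrt{d\log d/n}.
\end{equation}

The set $\mathcal P$ has at most $\log_2n$ elements, and at most $\log_2(4/\delta)$ of them exceed $\delta/4$. Since $H(1/n)\le t_n$, Lemma~\ref{lem:w} gives $w_n\lesssim t_n+L\max_ps_p$ for either choice of $L$. Hence $t_n+w_n/L\lesssim t_n+\max_ps_p$. The lower bound in \eqref{eq:unknown} now follows from $R_G\ge R_G^\circ$, \eqref{eq:known} and Lemma~\ref{lem:low} Part~1.
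\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:cons}]
1) This is immediate from Theorem~\ref{thm:main}. For the other parts, Lemma~\ref{lem:w} gives
\begin{equation}\label{eq:few}
w_n\lesssim t_n+\sum_{p\in\mathcal P,\ p>\delta/4}s_p,
\end{equation}
where the number of terms is bounded in $n$.

2) Each $s_p$ in \eqref{eq:few} is $O(1/n)$, while $t_n\ge\log(en)/n$.

3) From $H(p)\le(p\,\E\xi^4)^{1/2}$ we get $t_n=O(n^{-1/2})$. Each $s_p$ in \eqref{eq:few} is at most $h_pQ(p)^2=O(n^{-1/2})$. This proves sufficiency. If $G^{-1}$ has a jump, then $Q$ has a jump at some $x_0\in(0,1]$. For all large $n$, some cell containing $x_0$ has an increment of at least half that jump, and its length is of order $n^{-1/2}$. Lemma~\ref{lem:low} Part~1, together with \eqref{eq:dlogd} for the finitely many remaining $n$, gives
\begin{equation}\label{eq:jump}
R_G(n,d)\gtrsim_G1\wedge(d/\sqrt n).
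\end{equation}
This bound does not use regularity.

4) For bounded $G$ we have $p\le H(p)\le b^2p$, so $t_n\asymp_G\log(en)/n$. For the normal distribution, $H(p)\asymp p\log(e/p)$ and $t_n\asymp\log^2(en)/n$. For $t_\nu$, $H(p)\asymp_Gp^{1-2/\nu}$ and $t_n\asymp_Gn^{-1+2/\nu}$. Parts 1)--3) now cover all cases except the density proportional to $|x|^a$ with unknown margins.

In that case $Q(x)$ is proportional to $(1-x)^{1/(1+a)}$ on $(0,1)$, and $\delta=1$, so only $s_{1/2}$ appears in \eqref{eq:few}. With cell length $\ell\asymp n^{-1/2}$,
\[
s_{1/2}\asymp_G\ell^{1+2/(1+a)}\sum_{1\le k\le1/(2\ell)}k^{-2a/(1+a)}\asymp_Gn^{-(a+3)/(2a+2)} .
\]
This dominates $t_n$. Sufficiency follows from \eqref{eq:few}, and necessity from Lemma~\ref{lem:low} Part~1.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
The upper bounds follow from \eqref{eq:upb}, Lemma~\ref{lem:rank} and $R_G\le1$. In view of \eqref{eq:dlogd}, it remains to prove $R_G\gtrsim_G1\wedge\gamma_G$.

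Let $G$ be $\delta$-regular, and let $p$ be the power of $1/2$ in $(\delta/4,\delta/2]$. If $n<1/p$, then $R_G\gtrsim_G1$ by \eqref{eq:dlogd}, so we may assume $p\in\mathcal P$. By Lemma~\ref{lem:low} Part~1 we may also assume $d\kappa_p\le1$.

Divide the whole of $[p,1]$ into equal intervals of length $\ell\in[h_p/2,h_p]$, so that $\ell\asymp_Gn^{-1/2}$. Let $\mathcal A$ consist of the $\lfloor1/(d\ell)\rfloor$ intervals with the largest increments, and let $\mathcal B$ consist of the others. Put
\[
\Gamma_1=d\ell\sum_{I\in\mathcal A}\Delta_I,\qquad
\Gamma_2=\Bigl(d\ell\sum_{I\in\mathcal B}\Delta_I^2\Bigr)^{1/2},\qquad \Gamma=\Gamma_1\vee\Gamma_2 .
\]
In the definition of $\gamma_G$, let $g$ be associated with $Q_{\mathcal A}$, and $f$ with $(Q-Q(p))^++Q_{\mathcal B}$. Then $\osc(g)=2\sum_{\mathcal A}\Delta_I$. Lemma~\ref{lem:w} and $H(1/n)\le b^2/n$ give
\[
\gamma_G\lesssim_G\sqrt{d/n}+\Gamma .
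\]
The first term is covered by \eqref{eq:dlogd}, so it suffices to show $R_G\gtrsim_G\Gamma$.

If $\Gamma=\Gamma_1$, let $\psi$ be the indicator of the union of $\mathcal A$. Then $d\int\psi^2\le1$, and $d|\int\psi\mu|\ge\Gamma/2$ by \eqref{eq:cell}.

Otherwise, let $\psi=\Delta_I/(2\Gamma)$ on each $I\in\mathcal B$, and $\psi=0$ elsewhere. For $I\in\mathcal B$ we have $\Delta_I\le2\Gamma_1$ if $d\ell\le1$, and $\Delta_I\le\Gamma_2$ if $d\ell>1$. So $\psi\le1$. Moreover $d\int\psi^2=1/4$ and $d|\int\psi\mu|\ge\Gamma/4$.

In both cases Lemma~\ref{lem:low} Part~2 completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:gap}]
The lower bound is \eqref{eq:jump}. For the upper bound, use \eqref{eq:upb} and Lemma~\ref{lem:rank} with $f=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
1) The upper bound is \eqref{eq:upb}. For the lower bound, fix $p\in(0,1]$ and $\varepsilon\in(0,1)$. Choose a power of two $N\asymp d/\log d$, and let $m=2\lfloor d/(2N)\rfloor$. Then $m\to\infty$, $mN\sim d$ and $\log N\sim\log d$. In Lemma~\ref{lem:had} take
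\[
\pi=\frac1{mH(p)},\qquad M=(1+\varepsilon)np,\qquad
y^2=\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{H(p)}p\cdot\frac{2mN\log N}n .
\]
Then $\lambda=1$, $\pi\to0$, $y\to0$ and $z^2=2(1-\varepsilon)\log N$. Hence $Ne^{-z-e^yz^2/2}\to\infty$. Also $\Pr\{\Bin(n,p)\le M\}\to1$. The lemma gives $R_G^\circ\ge(1-o(1))y$. Letting $\varepsilon\downarrow0$,
\begin{equation}\label{eq:sharp}
\liminf R_G^\circ/\epsilon_{n,d}\ge\sqrt{H(p)/p}.
\end{equation}
Now let $p\downarrow0$.

2) By \eqref{eq:poinc}, $w_n=O(1/n)$. Lemma~\ref{lem:rank} with $g=0$ and \eqref{eq:upb} give $\E\|\hat K-\tilde K\|/\|K\|=O(\sqrt{d/n})=o(\epsilon_{n,d})$, uniformly over all copulas. Combine this with \eqref{eq:upb} and 1).

3) Use $R_G\ge R_G^\circ$ and 1) in the first case, and \eqref{eq:jump} in the second.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:choice}]
We have $b(G)=1$ only for the symmetric Bernoulli distribution. So 1) and 2) follow from Theorem~\ref{thm:exact}.

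For 3), \eqref{eq:poinc} gives $w_n\le b_c^2/(cn)\le3/(cn)$, so $\sqrt{dw_n}=o(\epsilon_{n,d})$. Since $b_c\to1$, the upper bound follows from \eqref{eq:upb} and Lemma~\ref{lem:rank}. The lower bound is \eqref{eq:sharp} with $p=1$, whose proof does not depend on $G$ because $H(1)=1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:tau}]
The vectors $\sgn(Y_{2i}-Y_{2i-1})$, $i\le\lfloor n/2\rfloor$, are i.i.d., have squared length $d$, and have second moment matrix $K_\tau$. The proof of \eqref{eq:upb} applies to them with $b=1$ and with $\lfloor n/2\rfloor$ in place of $n$. The U-statistic is the average of the resulting estimator over all orderings of the sample \cite{Ho}. By convexity of the norm, its risk is no larger. This gives the upper bounds.

For the lower bounds, take two independent observations from the construction in Lemma~\ref{lem:had}, generated by $(T,S)$ and $(T',S')$. The sign vector of their difference is $S$ if $T<T'$, and $-S'$ if $T>T'$. Hence
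\[
K_\tau=\E[2(1-T)SS^\top].
\]
This is \eqref{eq:KS} with $Q(x)^2=2(1-x)$. So Lemma~\ref{lem:had} holds for $R_\tau^\circ$ with $H(p)=2p-p^2$. The bounds \eqref{eq:dlogd} and \eqref{eq:sharp} follow as before, and $H(p)/p\to2$ as $p\downarrow0$.

The last row of Table~\ref{tab} follows because, as $n\to\infty$, $d\log d=o(n)$ is equivalent to $d\log n=o(n)$.
\end{proof}

\end{document}
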